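# The effective distance of the matrix product state decoder under weak bit-flip noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix product state (MPS) decoder approximates maximum likelihood decoding by contracting a tensor network while truncating its bonds to dimension $\chi$. Chubb and Flammia left open how the quality of this approximation depends on $\chi$. We answer the question for the planar surface code under iid bit-flip noise, with the standard singular value truncation, in the limit of small error rate $p$. We construct an error of weight $(12/\pi^2+o(1))\ln^2\chi$ on which the decoder fails at every code distance $d$ above a constant multiple of that weight. A matching guarantee shows that the constant $12/\pi^2$ is sharp. In this limit, a polynomial bond dimension therefore gives an effective distance of only $O(\ln^2 d)$, and a bond dimension exponential in $\sqrt d$ is necessary and sufficient to recover the full distance.

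---

An optimal decoder compares the total probabilities of the logical classes of errors which share the observed syndrome. For topological codes, these probabilities are partition functions of disordered spin models [1]. Bravyi, Suchara and Vargo (BSV) proposed estimating them by contracting a tensor network column by column, storing the partial result as an MPS of bond dimension $\chi$ [2]. Chubb and Flammia extended both the spin models and the decoder to locally correlated noise [3]. They noted that no nontrivial control of the approximation in terms of $\chi$ was known, and posed provable guarantees as an open problem.

Such decoders now often serve as a stand-in for optimal decoding [4–7]. The evidence for their accuracy is numerical. For example, BSV found $\chi=6$ to be practically indistinguishable from exact decoding for bit flips at distance 25, although larger codes are observed to need larger $\chi$ [8]. Worst-case hardness results allow the noise to vary from qubit to qubit [9]. They say nothing about iid bit flips, for which an exact polynomial-time algorithm exists [2].

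A basic test of a decoder is its *effective distance*. This is set by the lightest error on which it fails as $p\to0$, and it governs the logical error rate at low noise. Correlated matching was recently found to fall short of the code distance in this sense, failing on $(d-1)/2$ faults [10]. We show that the MPS decoder falls much further short: at fixed $\chi$, its effective distance stays bounded as the code grows. We are not aware of an earlier bound on this quantity in either direction.

The scale $\ln^2\chi$ has a known origin. Baxter's corner transfer matrices [11] show that the Schmidt values of the clean Ising model are counted by integer partitions [12], and so decay as $\exp(-c\ln^2\chi)$ [13]. That fact concerns one truncation of one state. A guarantee must cover every syndrome. A proof of failure must follow the nonlinear truncated evolution across the whole code, and show that a discarded amplitude never grows back.

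### Summary of main results

Our results concern the planar surface code under iid bit flips, decoded in exact arithmetic by the algorithm of Ref. [2] with the true value of $p$. The limit $p\to0$ is taken at fixed $d$ and $\chi\ge2$. This noise belongs to the class treated in Ref. [3], so our lower bound constrains any guarantee for that class.

Let $\nu(d,\chi)$ be the least weight of an error on which the decoder fails for arbitrarily small $p$. Let $M$ be the least integer such that at least $\chi$ sets of positive integers have sum at most $M$. We prove that, for an absolute constant $C$ and all $d\ge CM$,

$$
\frac{12}{\pi^2}\ln^2\frac{\chi}{2}\;<\;\nu(d,\chi)\;\le\;4M+2=\Big(\frac{12}{\pi^2}+o(1)\Big)\ln^2\chi ,\tag{1}
$$

where $o(1)$ refers to $\chi\to\infty$. The failing error consists of two straight strings, with the following total weight.

| $\chi$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
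|---|---|---|---|---|---|---|---|
| $4M+2$ | 6 | 14 | 22 | 30 | 38 | 50 | 62 |

We have not optimised $C$, and the failure theorem does not reach the distance simulated in Ref. [2].

Section I defines the decoder, and Section II proves the guarantee. Section III describes the effect of a single truncation, which Section IV uses to follow the decoder on the failing error. We draw the consequences in Section V and conclude in Section VI. One counting argument is deferred to Appendix A.

## I. Preliminaries

Put $\epsilon=p/(1-p)$. We write $O(\epsilon^y)$ for a scalar, vector or operator whose norm is at most a constant times $\epsilon^y$ as $\epsilon\to0$. *Bounded* means $O(1)$, and $\Omega$ and $\asymp$ denote lower and two-sided bounds. These implicit constants may depend on $d$ and $\chi$, but not on the choices made by the decoder. The named constants $C,C',c,K_0$ are absolute. We write $[t]=\{1,\dots,t\}$.

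For a finite set $A$ of positive integers, let $N(A)$ be its sum. Let $q(n)$ count the sets with $N(A)=n$, and let $Q(n)$ count those with $N(A)\le n$, including the empty set. By Hardy and Ramanujan [14], both $\ln q(n)$ and $\ln Q(n)$ equal $\pi\sqrt{n/3}+O(\ln n)$ as $n\to\infty$. Throughout,

$$
Q(M-1)<\chi\le Q(M),\qquad K:=4M .
$$

In particular $M\ge1$ and $M=(3/\pi^2+o(1))\ln^2\chi$.

### A. The surface code

The qubits lie on $d$ columns of $d$ horizontal edges, with rows numbered from the top, and on vertical edges. Between consecutive columns is a line of $d$ vertices joined by $d-1$ vertical edges. An error is an edge set $E$, and its syndrome is its set of odd-degree vertices. The class $\overline E$ is obtained by adding plaquettes modulo 2. The other class with the same syndrome is $\overline{EL}$, where $L$ is a full row. The probability of a class is proportional to

$$
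Z_E=\sum_{F\in\overline E}\epsilon^{|F|}.
$$

In each column, spins $x_1,\dots,x_{d-1}\in\{0,1\}$ record which plaquettes are added to $E$. Equivalently, we can record the set $S\subseteq[d]$ of rows whose horizontal edge then carries an error. We call these rows *walls*. The parity of $|S|$ is fixed by $E$. The spin flip $X_i$ toggles walls $i$ and $i+1$. Define

$$
D|S\rangle=\epsilon^{|S|}|S\rangle,\qquad V=\prod_i(1+\epsilon X_i),\qquad T=DV .
$$

Let $|+\rangle=\sum_x|x\rangle$, and let $X^{(t)}$ be the product of the $X_i$ over the vertical edges of $E$ which follow column $t$. Then

$$
\phi_1=D|+\rangle,\qquad \phi_{t+1}=TX^{(t)}\phi_t,\qquad Z_E=\langle+|\phi_d\rangle ,
$$

where each $D$ counts the walls of the column being added.

### B. The MPS decoder

For $2\le j\le d-1$, *cut $j$* separates the upper spins $x_1,\dots,x_{j-1}$ from the lower spins. At a cut, a vector $\phi$ becomes a matrix $\Phi$ indexed by an upper and a lower label, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

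**Definition 1 (MPS decoder).** A *truncation* at cut $j$ keeps the $\chi$ largest terms of a singular value decomposition of $\Phi$, with ties broken arbitrarily. A *sweep* truncates once at each cut, in any order. The decoder computes

$$
\hat\phi_1=\phi_1,\qquad \hat\phi_{t+1}=TX^{(t)}\,\mathrm{Sweep}(\hat\phi_t),\qquad \hat Z_E=\langle+|\hat\phi_d\rangle
$$

for both classes, and selects the class with the larger estimate.

This is the decoder of Refs. [2, 3] specialised to bit flips. Their network has further legs for the $Z$-type stabilisers, but this noise freezes those legs to zero. Changing $E$ by a stabiliser only flips individual spins, so we are free to choose class representatives.

**Lemma 1 (Sweeps).** *Suppose $\phi$ has rank at most $\chi$ at cut $j$, up to $O(\epsilon^y)$. In a sweep starting from $\phi$, the truncation at $j$ changes the current vector by $O(\epsilon^y)$. After any sweep, the rank at every cut is at most $\chi$.*

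*Proof.* A truncation can be written as an orthogonal projector on its upper side, and also as one on its lower side. It is therefore a contraction on one side of any other cut, and cannot increase the singular values there. ∎

### C. Walls as fermions

When $E$ has no horizontal edges, $|S|$ is even and $x_i=|S\cap[i]|\bmod 2$. The labels at cut $j$ are then the walls above row $j$ and the walls below it. Parity determines whether $j\in S$.

We identify $|S\rangle$ with the increasing product $\xi_S$ of Grassmann variables $\xi_i$, whose derivatives we denote $\partial_i$. The index $i$ is called a *mode*. In this notation

$$
X_i=(\xi_i-\partial_i)(\xi_{i+1}+\partial_{i+1}).\tag{2}
$$

A bounded operator on the upper side of cut $j$ is thus a bounded even polynomial in the $\xi_i,\partial_i$ with $i\le j$. The same holds on the lower side with $i\ge j$. These polynomials, and $D$, also act on odd elements.

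Let $\Theta$ and $\Theta'$ have definite parities, and involve only modes $<j$ and $>j$ respectively. If $\Theta\Theta'$ is even, multiplication by it is a product operator across cut $j$. If $\Theta\xi_j\Theta'$ is even, multiplication by it is a sum of two product operators, one for each parity of the upper label.

We will use the Pfaffian formula of Groeneveld, Boel and Kasteleyn [15]. Take an edge-weighted plane graph with *terminals* numbered in order along its outer face. For a set $S$ of terminals, let $f(S)$ be the total weight of the edge sets whose odd-degree vertices are exactly $S$. Then

$$
\sum_Sf(S)\,\xi_S=f(\emptyset)\exp\Big(\sum_{i<i'}G_{ii'}\xi_i\xi_{i'}\Big),\qquad G_{ii'}=\frac{f(\{i,i'\})}{f(\emptyset)} .\tag{3}
$$

This is a rational identity in the weights, so it holds for any real weights with $f(\emptyset)\ne0$.

## II. Errors which are corrected

We start with a bound on the Schmidt spectrum which holds for every syndrome. The link between minors and disjoint paths in its proof is due to Lis [16]. We rederive it in the form we need.

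**Lemma 2 (Rank bound for arbitrary syndromes).** *For every $E$, every $t$ and every integer $w\ge1$, the vector $\phi_t$ has rank at most $2e^{\pi\sqrt{w/12}}$ at each cut, up to $O(\epsilon^{w+1})$.*

*Proof.* Consider the first $t$ columns. Merge the left ends of column 1 into one vertex $*$, and make the right ends of column $t$ terminals. Let $F_0$ be a lightest restriction of a member of $\overline E$ to this graph, and put $v_0=|F_0|$. Up to flips of individual spins, $\phi_t$ has amplitudes

$$
f(S)=\sum_{H:\,\partial H=S}\epsilon^{|H\triangle F_0|},
$$

where $\partial H$ is the set of odd-degree vertices of $H$. Equation (3) applies with edge weights $\epsilon^{\pm1}$. By the choice of $F_0$, we have $f(\emptyset)\asymp\epsilon^{v_0}$ and $G$ is bounded.

*Minors.* Fix a cut $j$, and sets $I=\{i_k<\dots<i_1\le j\}$ and $J=\{j<j_1<\dots<j_k\}$. Let $Y$ consist of the $i_m$ and $j_m$ with $m$ odd. Restrict the exponent in Eq. (3) to $I\cup J$, and split it as $g_I+g_J+g_{IJ}$. The top coefficient of the identity $e^{g_I+g_J+g_{IJ}}e^{-g_I-g_J+g_{IJ}}=e^{2g_{IJ}}$ gives

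$$
\sum_{S\subseteq I\cup J}(-1)^{|S\cap Y|}f(S)\,f\big((I\cup J)\setminus S\big)=\pm2^kf(\emptyset)^2\det G_{IJ}.\tag{4}
$$

Expand the left side over pairs $(H_1,H_2)$, and group them by $U=H_1\triangle H_2$, which has $\partial U=I\cup J$. Each pair has weight at most $\epsilon^{|U|}$. Suppose a path in $U$ joins a terminal in $Y$ to one outside $Y$. Toggling this path in both $H_1$ and $H_2$ preserves the weight and reverses the sign, so that $U$ contributes zero.

Consider any other $U$. Each component contains an even number of terminals. By planarity, two consecutive terminals of one component enclose an even number of elements of $I\cup J$. If both lay in $I$, or both in $J$, exactly one would belong to $Y$, which is excluded. Hence $U$ contains $k$ vertex-disjoint paths from $I$ to $J$.

At least $k-1$ of these paths avoid $*$. They cross between rows $j$ and $j+1$ on distinct vertex lines, so $t\ge k$. A path crossing on the $s$th line from the right has at least $2s$ horizontal edges, and a path through $*$ has at least $2t$. This gives at least $k(k+1)$ horizontal edges in total. The paths avoiding $*$ have distinct endpoints, and so also use at least $(k-1)^2$ vertical edges. Therefore $|U|\ge2k(k-1)$, and

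$$
\det G_{IJ}=O\big(\epsilon^{2k(k-1)-2v_0}\big).\tag{5}
$$

*Counting.* Apply Gaussian elimination to the block of $G$ joining modes $\le j$ to modes $>j$, always pivoting on an entry of lowest order in $\epsilon$. This writes the corresponding part of the exponent as $\sum_m\epsilon^{v_m}\lambda_m\mu_m$. Here $\lambda_m$ and $\mu_m$ are bounded linear forms on the two sides, and $0\le v_1\le v_2\le\cdots$ are integers. The product of the first $k$ pivots is a minor, so with $b_m=4(m-1)$, Eq. (5) gives

$$
\sum_{m=1}^k(b_m-v_m)\le2v_0 .\tag{6}
$$

Expanding the exponential expresses $\phi_t$ as a sum of rank-one terms, one for each set $A$ of pivots. Their norms are $O(\epsilon^{v_0+\sum_{m\in A}v_m})$. For any $u>0$, the number of terms with exponent at most $w$ is at most

$$
e^{u(w-v_0)}\prod_m(1+e^{-uv_m}).
$$

The function $h(v)=\ln(1+e^{-uv})$ is convex and decreasing. The numbers $|h'(v_m)|$ are non-increasing in $m$ and at most $u/2$. Summation by parts and Eq. (6) give

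$$
\sum_m\big[h(v_m)-h(b_m)\big]\le\sum_m|h'(v_m)|\,(b_m-v_m)\le uv_0 .
$$

Also $\sum_mh(b_m)\le\ln2+\int_0^\infty h(4s)\,ds=\ln2+\pi^2/(48u)$. The count is thus at most $2\exp(uw+\pi^2/(48u))$, and we take $u=\pi/\sqrt{48w}$. ∎

**Theorem 1 (Guarantee).** *Let $w\ge1$ be an integer and $\chi\ge2e^{\pi\sqrt{w/12}}$. Under iid bit flips, $\hat Z_E=Z_E+O(\epsilon^{w+1})$ for every $E$. If also $w<d/2$, the decoder corrects every error of weight at most $w$ for all sufficiently small $p$.*

*Proof.* The operators $TX^{(t)}$ are bounded, so Lemmas 1 and 2 give $\hat\phi_t=\phi_t+O(\epsilon^{w+1})$ by induction. If $|E|\le w<d/2$, then $Z_E\ge\epsilon^w$, whereas $Z_{EL}=O(\epsilon^{d-w})=O(\epsilon^{w+1})$. ∎

## III. Truncation away from defects

To prove failure, we need to know which configurations a truncation alters.

### A. The corner spectrum

The vector $T^t|\emptyset\rangle$ sums over edge sets in a grid with $t$ vertex lines, $d$ terminals on the right, and no edges leaving on the left. A *strip state* of length $t$ is such a sum, with each edge weight allowed to be $\epsilon$ or $-\epsilon$, normalised so that $\psi(\emptyset)=1$. It has the form of Eq. (3), with

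$$
G_{ii'}=O(\epsilon^{|i-i'|+2}),\qquad \psi(x)=O(\epsilon^{\sum_ix_i}).\tag{7}
$$

The first exponent is the distance between the two terminals. The second bound holds because $x_i=1$ requires a vertical edge between rows $i$ and $i+1$.

The next lemma is a finite-size, low-temperature form of the corner transfer matrix spectrum [11, 12]. We write $j\pm A=\{j\pm i:i\in A\}$.

**Lemma 3 (Corner spectrum).** *At each cut $j$, a strip state of length $t$ can be written as*

$$
\psi=\sum_{A\subseteq[t]}\epsilon^{4N(A)}\,u_A\otimes v_A
$$

*with bounded vectors $u_A,v_A$. If $A\subseteq[\min(j-1,d-j)]$, then $u_A=\pm|j-A\rangle+O(\epsilon)$ and $v_A=\pm|j+A\rangle+O(\epsilon)$.*

*Proof.* Row $j$ divides the grid into two quadrants. The upper one has two kinds of terminal. The first kind ends the last horizontal edge of row $j-i$. The second ends the vertical edge which meets row $j$ on the $s$th vertex line from the right. The two-point function between them is $\epsilon^{i+s}(B_{is}+O(\epsilon))$, where $B_{is}$ is a signed count of shortest paths.

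The Lindström–Gessel–Viennot lemma [17] expresses a minor of $B$ as a signed sum over vertex-disjoint families of these paths. The only such family from $\{i\le k\}$ to $\{s\le k\}$ consists of $k$ nested hooks. All leading principal minors of $B$ are therefore $\pm1$, and $B+O(\epsilon)$ has a lower–diagonal–upper factorisation with bounded factors. Moving the powers of $\epsilon$ into the middle factor puts the two-point matrix in the form

$$
(1+O(\epsilon))\;\mathrm{diag}(\pm\epsilon^{2i})\;(1+O(\epsilon)).
$$

Now apply Eq. (3) to the quadrant. Terms of the exponent which involve one kind of terminal give factors $1+O(\epsilon)$ acting on that kind alone. The exponential of the mixed terms has as coefficients the minors of the matrix above. By Cauchy–Binet, the quadrant equals

$$
\sum_{A\subseteq[\min(t,j-1)]}\epsilon^{2N(A)}\,u_A\otimes u'_A,\qquad u_A=\pm|j-A\rangle+O(\epsilon),\quad u'_A=|A\rangle+O(\epsilon).
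$$

The lower quadrant has the same form.

Given the vertical edges which meet row $j$, exactly one choice of its horizontal edges makes all degrees even. That choice is empty precisely when the edges from above and below agree. Gluing the quadrants therefore gives

$$
\psi=\sum_{A,A'}\epsilon^{2N(A)}W_{AA'}\,\epsilon^{2N(A')}\,u_A\otimes v_{A'},\qquad W_{AA'}=\delta_{AA'}+O(\epsilon).
$$

Extend both indices to all subsets of $[t]$, taking missing vectors to be zero and missing entries of $W$ from the identity. Order the subsets by increasing $N$, and factor $W$ into lower triangular, diagonal and upper triangular matrices, each $1+O(\epsilon)$. The triangular factors remain $1+O(\epsilon)$ when the powers $\epsilon^{2N}$ are moved through them into the middle. Absorbing these factors into the vectors proves the claim. ∎

### B. Truncating at the cutoff

The $\chi$th singular value of a large strip state has order $\epsilon^K$, and in general many others share that order. The next lemma describes a truncation in this situation, however the ties are resolved.

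**Lemma 4 (Marginal truncation).** *Let $\Phi=\Phi_0+R$ with $R=O(\epsilon^K)$. Suppose $\Phi_0$ has rank $k<\chi$ and nonzero singular values $\Omega(\epsilon^{K-1})$. Suppose its two singular subspaces lie within $O(\epsilon)$ of the spans of $k$ upper and $k$ lower labels, called low. Let $\mathcal S$ agree, up to $O(\epsilon^{K+1})$, with the matrix obtained from $R$ by zeroing every entry which has a low label. Then*

$$
\sigma_\chi(\Phi)=\sigma_{\chi-k}(\mathcal S)+O(\epsilon^{K+1}).\tag{8}
$$

*Up to $O(\epsilon^{K+1})$, a truncation changes only entries whose upper label and lower label each occur in a nonzero entry of $\mathcal S$.*

*Proof.* Let $\Pi,\Pi'$ project onto the complements of the singular subspaces of $\Phi_0$, so that $\Pi R\Pi'=\mathcal S+O(\epsilon^{K+1})$. In the corresponding block form of $\Phi$, the first diagonal block has inverse $O(\epsilon^{1-K})$, and the other blocks are $O(\epsilon^K)$. Eliminating the off-diagonal blocks uses matrices $1+O(\epsilon)$ and changes the second diagonal block by $O(\epsilon^{K+1})$. This gives Eq. (8).

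Write the discarded part as $\delta=P_\perp\Phi=\Phi P'_\perp$, with orthogonal projectors $P_\perp,P'_\perp$. Since $k<\chi$, we have $\delta=O(\epsilon^K)$. Hence $\Phi_0P'_\perp=O(\epsilon^K)$, which implies $(1-\Pi')P'_\perp=O(\epsilon)$. Likewise $(1-\Pi)P_\perp=O(\epsilon)$. Up to $O(\epsilon^{K+1})$ we then have

$$
\delta=\Pi\delta=\Pi RP'_\perp=\mathcal SP'_\perp ,
$$

and in the same way $\delta=P_\perp\mathcal S$. ∎

## IV. An error which is not corrected

**Theorem 2 (Failure at bounded weight).** *There is an absolute constant $C$ with the following property. For $\chi\ge2$ and $d\ge CM$, there are rows $a<b$ such that the error $E$ consisting of the first $2M+1$ horizontal edges of both rows satisfies*

$$
|\hat Z_E|\asymp\epsilon^{2d-4M-2},\qquad \hat Z_{EL}=(2+O(\epsilon))\,\epsilon^d
$$

*under iid bit flips. In particular, the decoder fails on $E$ for all sufficiently small $p$.*

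The true value of $Z_E$ is at least $\epsilon^{4M+2}$. Informally, the decoder discards the two strings just before it reaches the defects at their ends. It then carries two walls from these defects to the right boundary. In an exact contraction the configuration without walls would take over, since it gains a factor $\epsilon^{-2}$ per column. We must show that truncation prevents this at every column.

Put $\tau=2M+1$. We fix the rows in Section IV C, with $K<b-a<CM$. As the representative of $\overline E$ we use the vertical string from row $a$ to row $b$ which follows column $\tau$. Thus $X^{(\tau)}=X_a\cdots X_{b-1}$, and every other $X^{(t)}$ is the identity.

### A. The competing class

In the class $\overline{EL}$ every column has an odd number of walls. Up to $O(\epsilon)$, the operator $T/\epsilon$ is the projector onto single walls. We claim that

$$
\epsilon^{-t}\hat\phi_t=O(\epsilon)+\begin{cases}\sum_i|\{i\}\rangle& t\le\tau,\\ |\{a\}\rangle+|\{b\}\rangle& t>\tau.\end{cases}
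$$

Both leading vectors have rank at most $2\le\chi$ at every cut, so sweeps change them by $O(\epsilon)$. The operator $X^{(\tau)}$ exchanges $\{a\}$ and $\{b\}$, and turns any other single wall into three. The claim follows by induction, and gives the stated value of $\hat Z_{EL}$. From now on we work in the class $\overline E$.

### B. Reaching the defects

Let $\omega_t$ be the strip state of length $t$ with all signs positive. For $t\le\tau$,

$$
\hat\phi_t=c_t\,\omega_t+O\big(\epsilon^{\min(2t,K+2)}\big)\tag{9}
$$

with a scalar $c_t=1+O(\epsilon)$. This holds at $t=1$. By Lemma 3, $\omega_t$ has rank at most $Q(M-1)<\chi$ up to $O(\epsilon^K)$, so a sweep leaves a remainder $\rho=O(\epsilon^{\min(2t,K)})$. Every nonempty configuration has at least two walls. Hence $T\rho$ is a multiple of $|\emptyset\rangle=\omega_{t+1}+O(\epsilon^2)$, up to $O(\epsilon^2\|\rho\|)$. This proves Eq. (9).

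By Eq. (2),

$$
X^{(\tau)}=(\xi_a-\partial_a)(\xi_b+\partial_b)\prod_{a<i<b}(1-2\xi_i\partial_i).
$$

The last product reverses the signs of the edges of column $\tau$ strictly between rows $a$ and $b$. For $t\ge\tau$, let $\psi_t$ be the strip state of length $t$ with those signs reversed.

For any $\psi$ of the form (3), with $G$ extended antisymmetrically,

$$
\partial_i(\Theta\psi)=(\partial_i\Theta+\ell_i\Theta)\psi,\qquad \ell_i=\sum_sG_{is}\xi_s .\tag{10}
$$

Since $2\tau=K+2$ and $b-a>K$, we obtain

$$
X^{(\tau)}\hat\phi_\tau=c_\tau(\xi_a-\ell_a)(\xi_b+\ell_b)\,\psi_\tau+O(\epsilon^{K+1}).\tag{11}
$$

Spin flips carry sweeps to sweeps, so we may regard $X^{(\tau)}$ as acting before the sweep at column $\tau$.

### C. Dressed walls

We will not track the truncations near the two walls in detail. Instead we absorb them into odd Grassmann elements $\Theta_a$ and $\Theta_b$, and control how far these spread.

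Call an odd element $\Theta=\sum_S\theta_S\xi_S$ *$r$-confined* if

$$
\theta_S=O(\epsilon^{w_r(S)}),\qquad w_r(S)=\sum_{s\in S}\max(s-r,0).
$$

Put $\psi'=D^{-1}\psi_{t+1}$, so that $V\psi_t=\kappa\psi'$ with a scalar $\kappa=1+O(\epsilon)$.

**Lemma 5 (Locality).**

1. *Let $P$ be a bounded operator on the upper side of cut $j$. Then $P\Theta\psi_t=\Theta'\psi_t$, where the linear map $\Theta\mapsto\Theta'$ is bounded and preserves $r$-confinement for all $r\ge j$.*
2. *We have $V\Theta\psi_t=\kappa\,\Theta'\psi'$, where the linear map $\Theta\mapsto\Theta'$ is $1+O(\epsilon)$. It sends linear forms to linear forms and preserves $r$-confinement for all $r$.*

*Proof.* By Eq. (10), $P$ acts on $\Theta$ as a bounded polynomial in $\xi_i$, $\partial_i$ and $\ell_i$ with $i\le j$. Each of these preserves the defining coefficient bound, by Eq. (7).

For the second part, Eq. (2) shows that $V\xi_iV^{-1}-\xi_i$ is an $O(\epsilon)$ combination of the $\xi_k,\partial_k$ with $|k-i|\le1$. The state $\psi'$ has two-point function $O(\epsilon^{|i-s|})$. By Eq. (10), $V\xi_iV^{-1}$ therefore acts on prefactors of $\psi'$ as

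$$
\xi_i+\sum_sO\big(\epsilon^{\max(1,|s-i|)}\big)\,\xi_s+\sum_{|k-i|\le1}O(\epsilon)\,\partial_k .
$$

We obtain $\Theta'$ by substituting these operators into $\Theta$ and applying the result to $1$. Moving a mode from $i$ to $s$ costs $\epsilon^{|s-i|}$, and raises $w_r$ by at most $|s-i|$. Deleting a mode does not raise $w_r$. ∎

A *profile* is a pair of integer sequences

$$
a=r_0<r_1<\dots<r_n=:r,\qquad 1\le y_0<y_1<\dots<y_n=K .
$$

Given a profile, put $z=r+3K$ and write $\bar s=a+b-s$ for the reflection which exchanges the walls. We choose $b$ so that $\bar z=z+6K$. Thus $b-a=2(r-a)+12K$.

**Definition 2 (Admissible and damped pairs).** A pair $(\Theta_a,\Theta_b)$ of odd elements is *admissible* if:

- $\Theta_a=\pm\xi_a+O(\epsilon)$, and $\Theta_a$ is a linear form up to $O(\epsilon^{y_0})$;
- $\Theta_a$ is $r_k$-confined up to $O(\epsilon^{y_k})$ for every $k$;
- $\Theta_a$ is $r$-confined;
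- $\Theta_b$ satisfies the reflected conditions.

The pair is *damped* if it results from applying $\epsilon^{-1}D$ to both members of an admissible pair.

Damping multiplies $\theta_S$ by $\epsilon^{|S|-1}$, so damped pairs are admissible. The arguments below do not use the distance from a wall to the nearer boundary of the code, so each also applies in reflected form.

**Lemma 6 (Size of the truncations).** *There is a profile with $r-a\le C'K$ for which the following holds. For every damped pair and every $t\ge\tau$, the vector $\Theta_a\Theta_b\psi_t$ has rank at most $\chi$ up to $O(\epsilon^{y_0})$ at every cut, and up to $O(\epsilon^{y_k})$ at every cut with $r_k<j<\bar r_k$.*

The proof is in Appendix A. We fix this profile, take $a=1$, and choose $C$ large enough that $b\le d$.

### D. The sweep

Between the walls, truncations have size $O(\epsilon^K)$. This bound alone is too weak, since an amplitude $\epsilon^K$ on the empty configuration would reach order one after $K/2$ columns. We must also control where the changes are supported.

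For a configuration $S$, define

$$
N_j^-(S)=\sum_{s\in S\triangle\{a,b\}}\max(j-s,0),\qquad N_j^+(S)=\sum_{s\in S\triangle\{a,b\}}\max(s-j,0).
$$

These depend only on the upper and lower label at cut $j$, respectively. Call $S$ *active at $j$* if both are at least $M$. Let

$$
\mathcal G_a=\{N_z^+<M\},\qquad \mathcal G_b=\{N^-_{\bar z}<M\},\qquad \mathcal B_j=\{N_j^-=N_j^+=M\},
$$

and let $\mathcal G$ be the union of $\mathcal G_a$, $\mathcal G_b$ and the $\mathcal B_j$ with $z\le j\le\bar z$.

As $j$ increases, $N_j^+$ decreases strictly until it reaches zero, and $N_j^-$ behaves in the reflected way. This has three consequences:

- Members of $\mathcal G_a$ are inactive at every $j\ge z$, and members of $\mathcal G_b$ at every $j\le\bar z$.
- Members of $\mathcal B_j$ are active only at $j$.
- If $j<z$, then $\mathcal B_j\subseteq\mathcal G_a$.

The second fact stops truncations at neighbouring cuts from combining into a long-range change.

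**Definition 3 (Regular and fresh states).** A vector is *regular* at time $t$ if

$$
\phi=\Theta_a\Theta_b\psi_t+e+O(\epsilon^{K+1}),\tag{12}
$$

where the pair is admissible and $e=O(\epsilon^K)$ is supported on $\mathcal G$. It is *fresh* if, in addition, the pair is damped and $e$ is supported on $\mathcal G_a\cup\mathcal G_b$.

The vector in Eq. (11) is fresh at time $\tau$, with $e=0$.

**Lemma 7 (Effect of a sweep).** *A sweep takes a fresh vector to a regular vector. At each cut $z\le j\le\bar z$, the nonzero singular values of the result are $\Omega(\epsilon^K)$.*

*Proof.* By Lemmas 1 and 6, every truncation in the sweep has size $O(\epsilon^{y_0})$, and size $O(\epsilon^{y_k})$ if $r_k<j<\bar r_k$. We show that each preserves regularity. By reflection, assume $j\le(a+b)/2$.

First let $j<z-K$, and write the truncation as an upper projector $P$. It preserves the span of $\mathcal G_a$, which is defined by a condition on the lower label. Every other member of $\mathcal G$ has the same upper label as $\{a,b\}$. The projector fixes that label up to $O(\epsilon)$, because $\phi$ and $P\phi$ both equal $\pm|\{a,b\}\rangle+O(\epsilon)$. Hence $(P-1)e$ is supported on $\mathcal G_a$, up to $O(\epsilon^{K+1})$.

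To the same accuracy, $\Theta_b$ involves only modes $\ge\bar r-K$ and commutes with $P$. Lemma 5 then gives

$$
P\,\Theta_a\Theta_b\psi_t=\Theta_a'\Theta_b\psi_t+O(\epsilon^{K+1}),
$$

where $\Theta_a'$ is $\max(r,j)$-confined. If the truncation has size $O(\epsilon^y)$ with $y\le K$, then

$$
\Theta_a'-\Theta_a=O(\epsilon^y).\tag{13}
$$

Indeed, $\psi_t$ has a bounded inverse in the Grassmann algebra, and $\|\Theta_b\|\asymp1$. Moreover $\Theta_a'-\Theta_a$ and $\Theta_b$ involve disjoint modes up to $O(\epsilon^{K+1})$.

*Case 1: $j\le r$.* Replace $\Theta_a$ by $\Theta_a'$. The confinement conditions with $r_k\ge j$, and exact $r$-confinement, are preserved by Lemma 5. The other conditions of admissibility are preserved by Eq. (13).

*Case 2: $r<j<z-K$.* Here $\Theta_a'-\Theta_a$ is $O(\epsilon^K)$ and $j$-confined. Up to $O(\epsilon^{K+1})$ it involves only modes $\le j+K<z$, and the change in the first term of Eq. (12) is $\pm(\Theta_a'-\Theta_a)\xi_b$. This is supported on $\mathcal G_a$. We add it to $e$ and leave $\Theta_a$ unchanged.

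*Case 3: $j\ge z-K$.* Up to $O(\epsilon^{K+1})$, multiplication by $\Theta_a\Theta_b$ is a product operator across the cut. Apply it to the expansion in Lemma 3, and let $\Phi_0$ collect the $Q(M-1)$ terms with $N(A)<M$. Lemma 4 applies. Its low upper labels are those with $N_j^-<M$, and its low lower labels are those with $N_j^+<M$.

The matrix $\mathcal S=\mathcal S_j$ is the sum of two parts. The terms with $N(A)=M$ give $q(M)$ entries $\pm\epsilon^K$ in $\mathcal B_j$, no two sharing a label. The other part is the restriction of $e$ to configurations active at $j$.

If $j<z$, then $\mathcal S_j$ is supported on $\mathcal G_a$. If $j\ge z$, it is supported on $\mathcal B_j$. Each of these sets is defined by separate conditions on the two labels. By Lemma 4, the change is supported on the same set up to $O(\epsilon^{K+1})$, and we add it to $e$. This proves regularity.

Finally, fix $z\le j\le\bar z$. The matrix $\mathcal S_j$ depends on $e$ only through its restriction to $\mathcal B_j$. That restriction starts at zero and is changed only by the truncation at $j$. Just before this truncation, Eq. (8) gives $\sigma_\chi\asymp\epsilon^K$, since $\chi-Q(M-1)\le q(M)$. The truncation itself preserves $\sigma_\chi$. By Eq. (8), later truncations change it by $O(\epsilon^{K+1})$. The final rank is at most $\chi$, so $\sigma_\chi$ is the smallest nonzero singular value. ∎

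### E. Adding a column

We now use the retained singular values to suppress the empty configuration. They are all large, which leaves no room in the bond for a small amplitude spanning a long interval.

**Lemma 8 (The walls persist).** *Let $\phi$ result from sweeping a vector which is fresh at time $t$. Then $\epsilon^{-2}T\phi$ is fresh at time $t+1$.*

*Proof.* Divide the spins into three blocks at the cuts $z+2K$ and $z+4K$. Then $\langle\emptyset|V=h_1\otimes h_2\otimes h_3$, where $h_k$ is the product of $\langle0|+\epsilon\langle1|$ over block $k$. We claim that

$$
\|h_k\phi\|=O(\epsilon^{K+1}).\tag{14}
$$

Each block contains an interval $I$ of $K+1$ spins with indices in $[z+M,\bar z-M-1]$. In the first term of Eq. (12), the odd factors $\Theta_a$ and $\Theta_b$ lie on opposite sides of $I$, up to $O(\epsilon^{K+1})$. They therefore complement all spins of $\psi_t$ in $I$. Each spin of $I$ then costs a factor $\epsilon$, either from $h_k$ or from Eq. (7).

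For the second term, members of $\mathcal G_a\cup\mathcal G_b$ have all spins in $I$ equal to 1. Members of $\mathcal B_j$ have at most $2M<|I|$ zeros there. Thus $h_k$ gains a factor $\epsilon$ on $e$, which proves Eq. (14).

At either of the two cuts, Lemma 7 says that the pseudoinverse $\Phi^+$ is $O(\epsilon^{-K})$. For linear maps $F,F'$ on the two sides, the identity $F\Phi F'^{\mathsf T}=(F\Phi)\Phi^+(\Phi F'^{\mathsf T})$ gives

$$
\|(F\otimes F')\phi\|=O(\epsilon^{-K})\,\|F\phi\|\,\|F'\phi\| .
$$

Using this at both cuts,

$$
\langle\emptyset|V|\phi\rangle=O(\epsilon^{3(K+1)-2K})=O(\epsilon^{K+3}).\tag{15}
$$

We now evolve Eq. (12). Up to $O(\epsilon^{K+3})$, the operator $V\Theta_aV^{-1}$ involves only modes $\le r+K+3$. To that accuracy it anticommutes with the element $\Theta_b'$ given by the second part of Lemma 5. Applying that lemma to each factor in turn gives

$$
\epsilon^{-2}T\,\Theta_a\Theta_b\psi_t=\kappa\,(\epsilon^{-1}D\Theta_a')(\epsilon^{-1}D\Theta_b')\,\psi_{t+1}+O(\epsilon^{K+1}).
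$$

The pair $(\kappa\Theta_a',\Theta_b')$ is admissible, so the new pair is damped. Its product with $\psi_{t+1}$ has no empty component. By Eq. (15), the rest of $\epsilon^{-2}T\phi$ has empty component $O(\epsilon^{K+1})$.

On nonempty configurations, $\epsilon^{-2}D$ is the projector onto two walls, up to $O(\epsilon^2)$. The remainder in Eq. (12) therefore stays $O(\epsilon^{K+1})$, and $e$ is replaced by its two-wall part. Members of $\mathcal B_j$ have at least four walls, so the new $e$ is supported on $\mathcal G_a\cup\mathcal G_b$. ∎

*Proof of Theorem 2.* Starting from Eq. (11), Lemma 8 shows that $\epsilon^{-2(t-\tau)}\hat\phi_t$ is fresh for all $\tau<t\le d$. A fresh vector equals $\pm|\{a,b\}\rangle+O(\epsilon)$, so $|\hat Z_E|\asymp\epsilon^{2(d-\tau)}$. Since $d\ge b>2\tau$, this is of higher order than the value of $\hat Z_{EL}$ found in Section IV A. ∎

## V. The effective distance

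**Corollary 1 (Sharp asymptotics).** *Under iid bit flips, Eq. (1) holds for all $\chi\ge2$ and $d\ge CM$.*

*Proof.* Theorem 2 gives $\nu\le4M+2$, which is less than $d/2$ because $d>12K$. If $\nu\le(12/\pi^2)\ln^2(\chi/2)$, then Theorem 1 with $w=\nu$ shows that every error of weight $\nu$ is corrected, a contradiction. (The empty error is corrected for every $\chi\ge2$, by the computations of Sections IV A and IV B with no defects, so $\nu\ge1$.) ∎

**Corollary 2 (Bond dimension needed for the full distance).** *Consider iid bit flips and all sufficiently large $d$.*

1. *If $\chi\ge2e^{\pi\sqrt{d/24}}$, the decoder corrects all errors of weight less than $d/2$ for sufficiently small $p$.*
2. *If $2\le\chi\le e^{c\sqrt d}$, for an absolute constant $c>0$, then as $p\to0$ the logical error rates of the MPS and maximum likelihood decoders satisfy*
$$
P_{\rm MPS}/P_{\rm ML}=\Omega\big(p^{\,4M+2-\lceil d/2\rceil}\big)\to\infty .
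$$

*Proof.* The first part is Theorem 1 with $w=\lceil d/2\rceil-1$. In the second, a small enough $c$ ensures $d\ge CM$. The error in Theorem 2 has probability $(1-o(1))p^{4M+2}$, whereas $P_{\rm ML}=O(p^{\lceil d/2\rceil})$. ∎

For large $d$, therefore, no polynomial bond dimension keeps the logical error rate of this decoder within a $p$-independent factor of the optimum. This holds even if the factor may depend arbitrarily on $d$.

## VI. Conclusions

For iid bit flips in the low-noise limit, the number of errors which the MPS decoder corrects in a large surface code is asymptotically $(12/\pi^2)\ln^2\chi$. This supplies a guarantee of the kind sought in Ref. [3], and shows that its leading order cannot be improved. The loss is due to the truncation rule, since the same partition functions can be computed exactly in polynomial time. The rule ranks amplitudes by their current size, so it keeps local fluctuations in preference to the one amplitude which later matters.

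Our constants depend on $d$, so we make no claim about fixed $p$ as $d\to\infty$. In particular, we do not settle whether the decoder has a threshold at fixed $\chi$, a question raised in Ref. [2]. Errors of bounded weight occur with positive density in a large code, so Theorem 2 gives some reason to doubt it. A proof would have to follow the walls through a noisy background.

It also remains to treat depolarising and correlated noise, where the Pfaffian formula is unavailable. Finally, our argument does not cover truncation schemes which use the uncontracted part of the network. These could in principle identify the discarded amplitude, and they may achieve the full distance with a much smaller bond dimension.

## Appendix A: Size of the truncations

Here we prove Lemma 6. A *short step* of a profile is one with $y_k=y_{k-1}+1$ and $r_k=r_{k-1}+K$. Let $K_0$ be a sufficiently large absolute constant.

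- If $K\le K_0$, take $y_0=1$, followed by $K-1$ short steps. Then $r-a\le K_0K$.
- If $K>K_0$, put $m=\lceil K^{1/3}\rceil$ and $y_0=K-4-m^2$. Take $m$ *long steps*, with $y_k=y_0+km$ and $r_k=a+K+km^2$, followed by four short steps. Then $r-a=5K+m^3\le7K$.

**The level $y_0$.** If $y_0=1$, the vector is a single configuration up to $O(\epsilon)$. Otherwise, replace $\Theta_a$ and $\Theta_b$ by linear forms, at a cost $O(\epsilon^{y_0})$. Split each form into its modes $<j$, $=j$ and $>j$. By Section I C, their product acts as a sum of at most 18 bounded product operators. Lemma 3 bounds the rank up to $O(\epsilon^{y_0})$ by $18\,Q(\lfloor M-1-m^2/4\rfloor)$. This is at most $Q(M-1)$ for large $K$, because the logarithm of the ratio of these two values of $Q$ grows like $K^{1/6}$.

**The levels $y_k$ with $k\ge1$.** By reflection, assume $r_k<j\le(a+b)/2$. Up to $O(\epsilon^K)$, the element $\Theta_b$ involves only modes $>j$. Write $\Theta_a=\Theta^<+\Theta^\ge$, where $\Theta^<$ collects the monomials with all modes $<j$. Multiplication by $\Theta^<\Theta_b$ is a product operator. By Lemma 3, $\Theta^<\Theta_b\psi_t$ has rank at most $Q(M-1)$ up to $O(\epsilon^K)$, and at most $Q(M-2)$ up to $O(\epsilon^{K-4})$.

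It remains to bound the rank contributed by $\Theta^\ge$. Since the pair is damped, for every $l$ we have

$$
\theta_S=O\big(\epsilon^{\,|S|-1+\min(y_l,\,w_{r_l}(S))}\big).\tag{A1}
$$

*Short step.* Every monomial of $\Theta^\ge$ has $w_{r_{k-1}}(S)>K$. By Eq. (A1), only single modes survive up to $O(\epsilon^{y_k})$, and their coefficients are $O(\epsilon^{y_k-1})$. Hence

$$
\Theta^\ge\Theta_b\psi_t=\pm\sum_{s\ge j}\theta_{\{s\}}\,\xi_s\xi_b+O(\epsilon^{y_k}).
$$

All these terms have empty upper label, so together they have rank at most one. The total rank is at most $Q(M-1)+1\le\chi$.

*Long step.* Group the monomials of $\Theta^\ge$ by $S'=S\cap[j,d]$. All have $w_a(S)>K$, and so have coefficient $O(\epsilon^{y_0})$. If $|S'|>m$, then $w_{r_{k-1}}(S)\ge m^3\ge K$, and Eq. (A1) makes the coefficient $O(\epsilon^{y_k})$. By $r$-confinement, the same is true if $S'$ contains a mode beyond $r+K$. At most $(8K)^m$ groups remain.

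Each group, multiplied by $\Theta_b$, acts as a sum of at most two product operators of norm $O(\epsilon^{y_0})$. Since $y_k-y_0\le m^2$, Lemma 3 shows that it contributes rank at most $2Q(m^2)$ up to $O(\epsilon^{y_k})$. The logarithm of $2(8K)^mQ(m^2)$ grows like $K^{1/3}\ln K$, while $\ln q(M-1)$ grows like $K^{1/2}$. As $y_k\le K-4$, the total rank for $K>K_0$ is at most

$$
Q(M-2)+q(M-1)=Q(M-1)<\chi .
$$

This proves Lemma 6. ∎
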